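\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{exmp}{Example}[section]
\newcommand{\E}{{\rm E}}
\renewcommand{\Pr}{{\rm P}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{Score Matching Inference for the von Mises--Fisher Auto Model, Uniformly over the Parameter Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The von Mises--Fisher auto model, known in physics as the $O(d)$ spin model, describes dependent directions on a network. Its score matching estimator has a closed form, but its sampling distribution has been derived only under independence. For $d\ge3$, this article develops inference for the interaction parameter from one realization, with error bounds that do not depend on the parameters at all. The bounds therefore hold at phase transitions, under frustration and in the zero-temperature limit. A closed-form Wald interval is uniformly valid whenever the squared maximum degree is small relative to the number of edges. On bounded-degree graphs the Wald statistic is uniformly asymptotically normal. In the absence of an external field we obtain a total variation bound of optimal order for arbitrary signed weights.
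\end{abstract}
\end{frontmatter}

\section{Introduction}

Auto models \cite{besag} specify a joint distribution through its conditionals, and their normalizing constants can rarely be computed. Score matching \cite{hyv,mardia} does not need these constants. Xu, Scealy, Wood and Zou \cite{xu} introduced a von Mises--Fisher (vMF) auto model for spatially indexed directions and fitted it in this way. They derived a test of independence, and noted that a general asymptotic theory was lacking. In their geochemical example independence is rejected and the fitted dependence is strong, so the theory supplies no standard error for the estimate. Recent analyses of score matching, such as \cite{koehler,smedira}, concern independent replicates and do not apply to a single realization.

More is known about pseudolikelihood. For lattice fields and point processes with local interactions, studentized central limit theorems were proved without mixing assumptions in \cite{jk,cj}. For Ising and Potts models on general networks, rates of convergence were obtained in \cite{chat07,bm,gm,csw,mmk}. The closest work to ours is that of Deb \cite{deb}, who proves a studentized central limit theorem for sparse and dense networks. It requires the interactions to have bounded row sums, and it assumes that the variance estimate is at least of order $n$.

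Each of these results bounds the strength of the interaction, through its row sums or its operator norm. For a finite state space some such bound is unavoidable: as the interaction grows, the sample freezes in a ground state and ceases to depend on the parameter. However, the bound excludes the model of \cite{xu} when neighbourhoods grow and the interaction parameter is fixed and nonzero. It also gives no uniform control for highly concentrated data.

In this article we show that on spheres no such bound is needed. We establish (i) a confidence interval and a rate of convergence that are valid uniformly over the entire parameter space, on networks of unbounded degree. We then prove (ii) uniform asymptotic normality on bounded-degree graphs, and (iii) a sharp uniform bound in total variation for the model without an external field. Throughout, the estimator is the unmodified score matching estimator.

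For (i), the only requirement on a graph with $e$ edges and maximum degree $k$ is that $k^2/e$ be small. The interval includes a small floor on the variance. For (ii), which covers the spatial setting of \cite{xu}, we prove that the variance cannot degenerate, so no floor is needed. The estimator in (iii) is the configurational temperature of statistical physics \cite{rugh,ns}. We find an unbiased estimator of the variance of its estimating function that does not involve the temperature, and show that it is nondegenerate even at critical points.

Our normal approximation combines Stein's method with integration by parts. This idea comes from \cite{chat09,np}, and it was developed for random variances in \cite{nnp}. The new work lies in making the estimates independent of the parameters and in proving nondegeneracy.

Section~\ref{s2} defines the estimator and its standard error. Section~\ref{s3} states the results and examines their sharpness, and Section~\ref{s4} concludes. All proofs are in Section~\ref{s5}.

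\section{Score Matching for the von Mises--Fisher Auto Model}\label{s2}

\subsection{The Model and the Estimator}

Fix $d\ge3$ and a known nonzero symmetric $n\times n$ matrix $A$ with zero diagonal. Its entries may have either sign. We observe one array $y=(y_1,\ldots,y_n)$ of unit vectors in $\mathbb R^d$, with density proportional to $e^{H}$, where
\begin{equation}\label{model}
H(y)=\xi T(y)+\sum_i\beta\cdot y_i,\qquad T(y)=\frac12\sum_{i,j}A_{ij}\,y_i\cdot y_j .
\end{equation}
The interaction $\xi\in\mathbb R$ is of interest, and the external field $\beta\in\mathbb R^d$ is a nuisance parameter. Put
\[
L=\max_i\sum_j|A_{ij}|,\qquad F=\sum_{i,j}A_{ij}^2,\qquad \varepsilon=\frac{L}{\sqrt F},\qquad \kappa=1+|\beta|+L|\xi| .
\]
In \cite{xu}, $A$ is twice the adjacency matrix of the neighbourhood graph, so $\varepsilon=k/\sqrt{2e}$.

Let $P_i=I-y_iy_i^\top$, and define
\[
g_i=\sum_jA_{ij}y_j,\qquad h_i=\beta+\xi g_i,\qquad \sigma_i=P_ih_i-(d-1)y_i .
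\]
Given the other sites, $y_i$ is vMF with natural parameter $h_i$. Score matching minimizes $\sum_i\{|P_ih_i|^2-2(d-1)y_i\cdot h_i\}$, which leads to the equations $\sum_i\sigma_i=0$ and $\sum_ig_i\cdot\sigma_i=0$. To solve them, set
\begin{equation}\label{defs}
W=\sum_iP_i,\quad b=W^{-1}\sum_iP_ig_i,\quad f_i=g_i-b,\quad u_i=P_if_i,\quad \lambda_i=y_i\cdot f_i,\quad R=\sum_i|u_i|^2 .
\end{equation}
Since $\sum_iu_i=0$, we obtain
\[
\hat\xi=\frac{(d-1)\sum_i\lambda_i}{R},\qquad \hat\beta=(d-1)W^{-1}\sum_iy_i-\hat\xi b,\qquad S:=\sum_if_i\cdot\sigma_i=R(\xi-\hat\xi).
\]

\subsection{Variance Estimation}

Write $F_1=\sum_{i,j}A_{ij}^2\tr(P_iP_j)$. As $\tr(P_iP_j)=d-2+(y_i\cdot y_j)^2$, we have $F\le F_1\le(d-1)F$. Define
\begin{align}
G&=F_1+(d-1)\sum_i\lambda_i^2+\sum_i(d-2+y_i\cdot h_i)|u_i|^2-\xi\sum_{i,j}A_{ij}\,u_i\cdot u_j,\label{G}\\
V&=F+\sum_i|f_i|^2+\kappa R.\label{V}
\end{align}
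The quantity $G$ acts as a variance for $S$, and $V$ bounds its order of magnitude. Neither is required to concentrate around a constant. Let $\hat G$ and $\hat V$ be their values at $(\hat\xi,\hat\beta)$. The Wald statistic is
\[
Z=R(\hat\xi-\xi)\big/\sqrt{\hat G}.
\]
For $\tau\in(0,1]$ and $z_\alpha=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function, the Wald interval with floor $\tau$ is
\[
I_\tau=\hat\xi\pm z_\alpha R^{-1}\max(\hat G,\tau\hat V)^{1/2}.
\]
For fixed $d$, the cost of computing it is linear in the number of sites and edges. A statistic may be given any value where its formula is undefined.

\section{Theoretical Results}\label{s3}

\subsection{General Networks}

\begin{theorem}\label{t1}
There are constants $C=C(d)$ and $C_\alpha=C(d,\alpha)$ such that the following hold for all $n$, $A$, $\xi$ and $\beta$.
\begin{enumerate}
\item[(a)] For all $\tau\in(0,1]$, $\Pr(\xi\in I_\tau)\ge1-\alpha-C_\alpha\varepsilon^{1/3}/\tau$.
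\item[(b)] $\sup_x|\Pr(Z\le x)-\Phi(x)|\le C\varepsilon^{1/3}+\Pr(\hat G\le3\varepsilon^{1/3}\hat V)$.
\item[(c)] For all $t\ge1$, with probability at least $1-C(t^{-2/3}+\varepsilon^2)$, both $|\hat\xi-\xi|$ and the length of $I_\tau$ divided by $2z_\alpha$ are at most $t\kappa/\sqrt F$.
\end{enumerate}
\end{theorem}

By part (b), when $\varepsilon$ is small, normality can fail only through an event that can be checked from the data. Taking $\tau=\varepsilon^{1/6}$ in (a) gives the following.

\begin{corollary}
Consider the model of \cite{xu} on any sequence of graphs with $k^2/e\to0$, and let $\tau=\varepsilon^{1/6}$. Then
\[
\liminf_{n\to\infty}\ \inf_{(\xi,\beta)\in\mathbb R^{d+1}}\Pr(\xi\in I_\tau)\ge1-\alpha,
\]
and $\hat\xi-\xi=O_p\{(1+|\beta|+k|\xi|)/\sqrt e\}$ uniformly in $(\xi,\beta)$. In particular, $\hat\xi$ is consistent at every fixed parameter value.
\end{corollary}

\subsection{Asymptotic Normality}

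The next two theorems have no exceptional event.

\begin{theorem}\label{t2}
Let $A$ be a positive multiple of the adjacency matrix of a graph whose degrees lie between $1$ and $k$. Then
\[
\sup_{(\xi,\beta)\in\mathbb R^{d+1}}\ \sup_x|\Pr(Z\le x)-\Phi(x)|\le C(d,k)\,n^{-1/3}.
\]
If $\hat G$ is replaced by $G$, the bound improves to $C(d,k)n^{-1/2}$ and holds in total variation.
\end{theorem}

Suppose now that $\beta=0$ is known. The score matching estimator is then $\hat\xi_0=2(d-1)T/R_0$, where $R_0=\sum_i|P_ig_i|^2$. Define
\[
G_0=2F_1+2\sum_i\{d(y_i\cdot g_i)^2-|g_i|^2\},
\]
which is a function of the data alone.

\begin{theorem}\label{t3}
Let $\beta=0$. For every $A$ and $\xi$ we have $\E\{R_0^2(\hat\xi_0-\xi)^2\}=\E G_0$. Moreover,
\[
\sup_{\xi\in\mathbb R}\ d_{\rm TV}\left(\frac{R_0(\hat\xi_0-\xi)}{\sqrt{G_0}},\,N(0,1)\right)\le C(d)\,\frac{L}{\sqrt F}.
\]
\end{theorem}

On a $k$-regular graph with arbitrary signs on the edges, the bound is $C(d)\sqrt{k/n}$. It thus covers ferromagnets, frustrated antiferromagnets and spin glasses of any degree $k=o(n)$, with one constant for all temperatures.

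\subsection{Sharpness}

\begin{exmp}
The order of the bound in Theorem~\ref{t3} is optimal. Let $A$ be the adjacency matrix of $r$ disjoint cliques of size $l$, let $\xi=0$, and let $l\to\infty$. Then $\varepsilon\to r^{-1/2}$. By the classical limit theorems, $2T/l$ converges in law to $(\chi^2_{rd}-rd)/d$, and $G_0/l^2\to2r(d-1)^2/d$ in probability. The statistic therefore converges to $(\chi^2_{rd}-rd)/\sqrt{2rd}$, whose Kolmogorov distance from $N(0,1)$ has order $r^{-1/2}$. In particular, the condition $\varepsilon\to0$ cannot be dropped.
\end{exmp}

\begin{exmp}
The dependence on both parameters in Theorem~\ref{t1}(c) is needed. On a regular graph at $\xi=0$, the efficient information for $\xi$ is $\frac12F\tr\{{\rm Cov}(y_1)^2\}$, which has order $F/(1+|\beta|)^2$. On a perfect matching with $\beta=0$, the information is $\frac12F\,{\rm Var}(y_1\cdot y_2)$, which has order $F/(1+L|\xi|)^2$. In both cases $\kappa/\sqrt F$ is the order of the Cram\'er--Rao bound.
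\end{exmp}

\section{Conclusion}\label{s4}

Score matching gives valid inference for the interaction in the vMF auto model from a single realization, however strong the dependence. Some questions remain open. When $\beta$ is unknown and the degrees are unbounded, we have not excluded the event in Theorem~\ref{t1}(b), so the interval may be conservative there. We do not claim that the exponents $1/3$ are optimal. We have also not treated inference for $\beta$, the circle $d=2$, or the fully connected spin glass, for which $\varepsilon$ does not tend to zero.

\section{Technical Details}\label{s5}

Replacing $(A,\xi)$ by $(A/L,L\xi)$, we may assume $L=1$. Then $\|A\|_{\rm op}\le1$, $|g_i|\le1$ and $F=\varepsilon^{-2}\le n$. We may also assume that $\varepsilon$ is small, since otherwise the bounds are trivial. Constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ unless stated otherwise.

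For an array $z=(z_i)$ of vectors, $|z|$ is its Euclidean norm, $(Az)_i=\sum_jA_{ij}z_j$ and $(Pz)_i=P_iz_i$. We write $\nabla$ for the covariant derivative on the product of spheres, $\partial_v$ for the derivative along a vector field $v$, and $Dz$ for the Jacobian of an array. A subscript $i$ on $\nabla$ or $D$ restricts the derivative to $y_i$. For random variables, $\|\cdot\|$ is the $L^2$ norm. For an orthonormal basis $(e_a)$ of $\mathbb R^d$, put $X_a=(P_ie_a)_i$. Finally, $\chi_0:\mathbb R\to[0,1]$ is a fixed smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

\subsection{Auxiliary Results and Their Proofs}

For a smooth vector field $v$, define
\[
\delta(v)={\rm div}\,v+v\cdot\nabla H,\qquad \Theta(v)=\tr(\nabla v\nabla v)+(d-2)|v|^2-\nabla^2H(v,v).
\]
The divergence theorem gives $\E\{\varphi\,\delta(v)\}=-\E\,\partial_v\varphi$. Direct differentiation gives
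\begin{equation}\label{deltaP}
\delta(Pz)=z\cdot\sigma+\sum_i\tr(P_iD_iz_i),\qquad \nabla^2H(v,v)=\xi\,v\cdot Av-\sum_i(y_i\cdot h_i)|v_i|^2,
\end{equation}
and $\partial_v\sigma_i=\xi P_i(Av)_i-(y_i\cdot h_i+d-1)v_i-y_i(v_i\cdot h_i)$. Thus $\|\nabla^2H\|_{\rm op}\le2\kappa$ and $\|D\sigma\|_{\rm op}\lesssim\kappa$.

\begin{proposition}\label{p1}
We have $\partial_v\delta(v)=\delta(\nabla_vv)-\Theta(v)$ and $\E\,\delta(v)^2=\E\,\Theta(v)$. If $\rho>0$ is smooth and $|\nabla\log\rho|^2\lesssim\kappa$, then
\begin{equation}\label{var}
\E\{\rho^2\delta(v)^2\}\lesssim\E\{\rho^2(\|\nabla v\|_F^2+\kappa|v|^2)\}.
\end{equation}
\end{proposition}

\begin{proof}
The first identity follows from the Bochner formula ${\rm div}(\nabla_vv)=\partial_v{\rm div}\,v+\tr(\nabla v\nabla v)+{\rm Ric}(v,v)$, where ${\rm Ric}(v,v)=(d-2)|v|^2$. Taking expectations gives the second. For (\ref{var}), apply the second identity to $\rho v$ and use $\delta(\rho v)=\rho\delta(v)+\partial_v\rho$.
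\end{proof}

In the next result $u$, $S$, $G$ and $V$ are generic.

\begin{proposition}\label{p2}
Let $u$ be a smooth vector field, and let $S$, $G$ and $V\ge\varepsilon^{-2}$ be smooth functions satisfying
\begin{equation}\label{hyp}
|S-\delta(u)|\lesssim1,\quad \Big\|\frac{S}{\sqrt V}\Big\|\lesssim1,\quad \Big\|\frac{\partial_uS+G}{V}\Big\|\lesssim\varepsilon,\quad \Big\|\frac{\partial_uG}{V}\Big\|+\Big\|\frac{\partial_uV}{V}\Big\|\lesssim1 .
\end{equation}
For $\eta\in(0,1]$, put $\chi=\chi_0\{G/(\eta V)\}$. Then, for every measurable $\varphi:\mathbb R\to[0,1]$,
\begin{align}
\Big|\E\Big[\chi\Big\{\varphi(S/\sqrt G)-\int\varphi\,d\Phi\Big\}\Big]\Big|&\lesssim\varepsilon/\eta^2,\label{normal}\\
\E\{(1-\chi)S^2/V\}&\le2\eta\,\E(1-\chi)+O(\varepsilon/\eta).\label{small}
\end{align}
\end{proposition}

\begin{proof}
It suffices to treat continuous $\varphi$. Stein's equation $w'(x)-xw(x)=\varphi(x)-\int\varphi\,d\Phi$ then has a $C^1$ solution with $|w|,|w'|\le2$ \cite[Lemma 2.4]{cgs}. Evaluate $w$ and $w'$ at $Z_*=S/\sqrt G$. The expectation in (\ref{normal}) equals $\E(\chi w')-\E(S\chi G^{-1/2}w)$. Replacing $S$ by $\delta(u)$ costs $O(\varepsilon\eta^{-1/2})$. Integration by parts then gives
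\[
\E\left\{\chi w'\,\frac{G+\partial_uS}{G}-\frac{\chi\,\partial_uG}{2G^{3/2}}(w+Z_*w')+\frac{w\,\partial_u\chi}{\sqrt G}\right\}.
\]
On the support of $\chi$ we have $G\ge\eta V$. Also $|\partial_u\chi|\lesssim(|\partial_uG|+|\partial_uV|)/(\eta V)$. By (\ref{hyp}) and the Cauchy--Schwarz inequality, the three terms are $O(\varepsilon/\eta)$, $O(\varepsilon/\eta^2)$ and $O(\varepsilon/\eta^{3/2})$. In the same way,
\[
\E\{(1-\chi)S^2/V\}=-\E\,\partial_u\{(1-\chi)S/V\}+O(\varepsilon)=\E\{(1-\chi)G/V\}+O(\varepsilon/\eta).
\]
Since $G\le2\eta V$ wherever $\chi<1$, (\ref{small}) follows.
\end{proof}

Let $\mu$ be the least eigenvalue of $W$, and put
\[
N=\sum_{i,j}\{1-(y_i\cdot y_j)^2\},\qquad m=\sum_i\sigma_i,\qquad \widetilde W=W+(n/\kappa)I .
\]
The matrix $\sum_iy_iy_i^\top$ has trace $n$, top eigenvalue $n-\mu$ and squared Frobenius norm $n^2-N$. Hence $n\mu\le N\le2n\mu$. In pointwise estimates we choose $(e_a)$ to diagonalize $W$ at the point considered, and keep it fixed when differentiating. The eigenvalues of $W$ and $\widetilde W$ are denoted by $W_a=|X_a|^2$ and $\widetilde W_a$.

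\begin{proposition}\label{p3}
There is $c_0=c_0(d)>0$ such that:
\begin{enumerate}
\item[(i)] $\E|A\sigma|^4\lesssim\kappa^2F^2$;
\item[(ii)] $\E|\nabla H|^2\lesssim n\kappa$ and $\Pr(|\nabla H|^2>dn\kappa)\lesssim1/n$;
\item[(iii)] $\Pr(\kappa N\le c_0n^2)\lesssim1/n$;
\item[(iv)] $\E|\widetilde W^{-1/2}m|^2\lesssim\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The coordinates of $A\sigma$ are $\delta\{(A_{ji}P_ie_a)_i\}$, so (\ref{var}) gives $\E|A\sigma|^2\lesssim\kappa F$. The matrix $A^2$ has nuclear norm $F$, so (\ref{deltaP}) gives $|A\sigma|^2=\delta(PA^2\sigma)+O(\kappa F)$. By (\ref{var}), $\E\,\delta(PA^2\sigma)^2\lesssim\kappa\E|A\sigma|^2+\kappa^2F\lesssim\kappa^2F$.

(ii) We have $\delta(\nabla H)=|\nabla H|^2-(d-1)\sum_iy_i\cdot h_i$ and $|h_i|\le\kappa$. Taking expectations gives the first claim. Then (\ref{var}) gives $\E\,\delta(\nabla H)^2\lesssim n\kappa^2$, and Chebyshev's inequality gives the second.

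(iii) Direct calculation yields
\[
|\nabla N|^2\le16nN,\qquad \|\nabla^2N\|_F^2\lesssim n^3,\qquad {\rm div}\,\nabla N=4(d-1)n(n-1)-4dN .
\]
Taking $\rho=(n^2+\kappa N)^{-1/2}$ in (\ref{var}) gives $\E\{\rho^2\delta(\nabla N)^2\}\lesssim n$. Suppose that $\kappa N\le c_0n^2$ and $|\nabla H|^2\le dn\kappa$. Then $\delta(\nabla N)\ge(4-4dc_0-4\sqrt{dc_0})n^2$, so $\rho^2\delta(\nabla N)^2\ge n^2/2$ when $c_0$ is small. Markov's inequality and (ii) prove the claim.

(iv) Since $m_c=\delta(X_c)$, the expectation equals $-\E\sum_c\partial_{X_c}(\widetilde W^{-1}m)_c$. In the eigenbasis,
\[
|\partial_{X_a}m_a|\lesssim\kappa W_a+W_a^{1/2}|\nabla H|,\qquad |\partial_{X_c}W_{ca}|\le W_c+(W_cW_a)^{1/2}.
\]
As $\widetilde W_a\ge\max(W_a,n/\kappa)$, the sum is $O\{\kappa+(\kappa/n)^{1/2}(|\nabla H|+|\widetilde W^{-1/2}m|)\}$. By (ii), the expectation $x$ satisfies $x\lesssim\kappa+\sqrt{\kappa x}$, and hence $x\lesssim\kappa$.
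\end{proof}

The vector $b$ is singular where all the $y_i$ are collinear. Put $\pi=\chi_0\{2\kappa N/(c_0n^2)\}$. Until the end of the proof of Theorem~\ref{t2}, we replace $b$ by the smooth function $\pi b$ in the definitions of $f,u,\lambda,R,S,G$ and $V$. By Proposition~\ref{p3}(iii), this changes nothing outside an event of probability $O(1/n)$. For tangent arrays $w$, define
\[
(Bw)_i=P_i(Aw)_i-\lambda_iw_i .
\]
This is the Hessian of $T-b\cdot\sum_iy_i$ with $b$ held fixed. It satisfies $\|B\|_F^2=F_1+(d-1)\sum_i\lambda_i^2$, so
\begin{equation}\label{G2}
G=\|B\|_F^2+(d-2)R-\nabla^2H(u,u).
\end{equation}

\begin{proposition}\label{p4}
These $u,S,G,V$ satisfy (\ref{hyp}). Also $\|Du\|_{\rm op}\lesssim1$, $|\nabla V|\lesssim\sqrt{\kappa V}$ and $\|\delta(Bu)/\sqrt V\|\lesssim1$. On $\{\pi=1,R>0\}$,
\begin{equation}\label{plug}
|\hat G-G|+|\hat V-V|\le r\sqrt V,\qquad\text{where }\|r\|\lesssim1 .
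\end{equation}
\end{proposition}

\begin{proof}
\emph{Part I: the vector $b$.} We begin with the unsmoothed $b$. Let $e$ be a unit eigenvector of $W$ for $\mu$. The sine of the angle between two lines is a metric, so $|P_iy_j|\le|P_ie|+|P_je|$. Since $L=1$, it follows that $|Pg|\le2\sqrt\mu$. The array $(P_ib)_i$ is the orthogonal projection of $Pg$ onto the span of the $X_a$. Therefore
\begin{equation}\label{bb}
b^\top Wb\le4\mu,\qquad |b|\le2,\qquad |u|\le2\sqrt\mu,\qquad |f_i|\le3,\qquad \|B\|_{\rm op}\le4 .
\end{equation}
These bounds persist after smoothing. In either case,
\begin{equation}\label{Du}
\partial_wu_i=(Bw)_i-y_i(w_i\cdot u_i)-P_i\partial_wb .
\end{equation}
Before smoothing we have $\sum_iu_i=0$, and summing (\ref{Du}) gives
\begin{equation}\label{Db}
W_a\nabla_ib_a=(BX_a)_i-y_{ia}u_i .
\end{equation}
Hence $|\nabla b_a|\lesssim W_a^{-1/2}$. On the support of $\pi$ we have $\mu\gtrsim n/\kappa$. On the support of $\nabla\pi$ we have $\mu\asymp n/\kappa$ and $|\nabla\pi|\lesssim\mu^{-1/2}$, so $|b_a\nabla\pi|\lesssim W_a^{-1/2}$ by (\ref{bb}). The smoothed $b$ thus satisfies, everywhere,
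\begin{equation}\label{Db2}
|\nabla b_a|\lesssim\widetilde W_a^{-1/2}\le\sqrt{\kappa/n}.
\end{equation}

\emph{Part II: derivatives of $G$ and $V$.} By (\ref{Db2}), the last term in (\ref{Du}) has rank at most $d$ and norm $O(1)$. Hence $\|Du\|_{\rm op}\lesssim1$, $\|Du\|_F^2\lesssim V$ and $\delta(u)=S+O(1)$. Also $\|Df\|_{\rm op}+\|D\lambda\|_{\rm op}\lesssim\sqrt\kappa$ and $|\nabla F_1|\lesssim\sqrt F$, while the Jacobian of $(y_i\cdot h_i)_i$ has norm $O(\kappa)$. Differentiating (\ref{G}) and (\ref{V}) now gives
\[
|\nabla G|+|\nabla V|\lesssim\sqrt F+\sqrt\kappa\,|f|+\kappa|u|\lesssim\sqrt{\kappa V}.
\]
Since $|u|\le\sqrt{V/\kappa}$, the last condition in (\ref{hyp}) holds. We may take $\rho=V^{-1/2}$ in (\ref{var}), which gives $\|S/\sqrt V\|\lesssim1$. The field $Bu$ satisfies $|Bu|\lesssim|u|$ and $\|\nabla(Bu)\|_F^2\lesssim\|Du\|_F^2+\kappa R\lesssim V$. Hence $\|\delta(Bu)/\sqrt V\|\lesssim1$ as well.

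\emph{Part III: the derivative of $S$.} With $b$ held fixed we have $S=\delta(u)$, $\nabla_uu=Bu$ and $\Theta(u)=G$. Letting $b$ vary changes $\delta(Bu)$ by $\sum_a\{(y_{ia}u_i)_i-BX_a\}\cdot\nabla b_a$, which is $O(1)$ by (\ref{bb}) and (\ref{Db2}). Proposition~\ref{p1} and the chain rule therefore give
\[
\partial_uS+G=\delta(Bu)-m\cdot\partial_ub+O(1).
\]
Here $|m\cdot\partial_ub|\lesssim\sqrt{V/\kappa}\,|\widetilde W^{-1/2}m|$. Proposition~\ref{p3}(iv) shows that $\|(\partial_uS+G)/\sqrt V\|\lesssim1$, which completes (\ref{hyp}).

Finally, on $\{\pi=1,R>0\}$ the estimating equations give $\hat\xi-\xi=-S/R$ and $\hat\beta-\beta=-W^{-1}m-(\hat\xi-\xi)b$. By (\ref{bb}), the left side of (\ref{plug}) is
\[
O\{R(|\hat\xi-\xi|+|\hat\beta-\beta|)\}=O(|S|+\sqrt R\,|\widetilde W^{-1/2}m|).
\]
Another use of Proposition~\ref{p3}(iv) proves (\ref{plug}).
\end{proof}

\subsection{Proofs of Main Results}

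\begin{proof}[Proof of Theorem~\ref{t1}]
We start with (c). Let $Y=\sum_i\lambda_i^2|P_ih_i|^2$ and $w=(\lambda_i^2P_ih_i)_i$. Then $|w|\lesssim\sqrt Y$. Since $\sum_i|\nabla_i\lambda_i|^2\lesssim R+\kappa/n$, we have
\[
\delta(w)=Y+O(\kappa V+\sqrt{\kappa VY}).
\]
The identity $\E\{\delta(w)/V\}=\E(\partial_wV/V^2)$ gives $\E(Y/V)\lesssim\kappa+\{\kappa\E(Y/V)\}^{1/2}$. Hence $\E(Y/V)\lesssim\kappa$.

By (\ref{deltaP}) and Part III of the preceding proof,
\[
\delta(Bu)=u\cdot A\sigma-\sum_i\lambda_i\,u_i\cdot h_i+\|B\|_F^2-R+O(1).
\]
Since $V\le\|B\|_F^2+2\kappa R$, it follows that
\[
V\le3\kappa R+\sqrt R\,(|A\sigma|+\sqrt Y)+|\delta(Bu)|+O(1).
\]
Let $s\ge1$. Outside an event of probability $O(1/s+\varepsilon^2)$, we have $\pi=1$, $|A\sigma|^2+Y\le s\kappa V$, $S^2\le sV$ and $r\le\sqrt V$, and the last two terms above sum to at most $V/2$. Then $V\lesssim s\kappa R$. Consequently
\[
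\sqrt V/R\lesssim s\kappa/\sqrt F,\qquad |\hat\xi-\xi|=|S|/R\lesssim s^{3/2}\kappa/\sqrt F .
\]
As $|\hat G|\lesssim\hat V\le2V$, this proves (c). Letting $s\to\infty$ also gives $\Pr(R=0)\lesssim\varepsilon^2$.

Now apply Proposition~\ref{p2} with $\eta=\varepsilon^{1/3}$. The event $\Omega=\{\pi=1,\ R>0,\ r\le\eta^2\sqrt V\}$ has probability $1-O(\eta^2)$. On $\Omega\cap\{\chi>0\}$ we have $|\hat G/G-1|\le\eta$. Hence (\ref{normal}) gives
\begin{equation}\label{slut}
\sup_x\big|\E[\chi\{1(Z\le x)-\Phi(x)\}]\big|\lesssim\eta .
\end{equation}
On $\Omega\cap\{\chi<1\}$ we have $\hat G\le3\eta\hat V$, and (b) follows. On $\Omega$, the event $\xi\notin I_\tau$ implies $S^2>z_\alpha^2\tau V/2$. Where $\chi>0$, it also implies $|Z|>z_\alpha$. By (\ref{slut}) and (\ref{small}),
\[
\Pr(\xi\notin I_\tau)\le\alpha+O(\eta)+\frac{2}{z_\alpha^2\tau}\E\{(1-\chi)S^2/V\}\le\alpha+C_\alpha\eta/\tau . \qedhere
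\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Constants may now depend on $k$, and $F\asymp n$. It suffices to find $\eta=\eta(d,k)>0$ such that
\begin{equation}\label{nondeg}
\E(1-\chi)\lesssim n^{-1/2}.
\end{equation}
Indeed, (\ref{normal}) then gives the total variation bound. By (\ref{plug}), $|\hat G/G-1|\lesssim n^{-1/3}$ outside an event of probability $O(n^{-1/3})$, which gives the bound for $Z$. We prove (\ref{nondeg}) separately above and below a constant $\kappa_0$, which is chosen in Part I.

\emph{Part I: $\kappa\ge\kappa_0$.} We first check that $V\lesssim n$ on the event $\{\pi=1,\ |\nabla H|^2\le dn\kappa\}$, which has probability $1-O(1/n)$. Only $\kappa R\lesssim n$ needs proof, and we may take $\kappa\ge8$. If $|\xi|\ge\kappa/8$, the least squares property of $b$ gives $R\le|\nabla H|^2/\xi^2\lesssim n/\kappa$. Otherwise $|\beta|-2|\xi|\ge\kappa/2$. Since
\[
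|\beta|\sqrt\mu\le|(P_i\beta)_i|\le|\nabla H|+2|\xi|\sqrt\mu,
\]
we again obtain $R\le4\mu\lesssim n/\kappa$.

Put $Q=-\nabla^2H/\kappa$. By (\ref{G2}), $G\ge F+\kappa\,u\cdot Qu$, so we must show that the negative part of $Q$ contributes little. Fix $\gamma\in(0,1)$. There is a polynomial $q$ such that, on $[-2,2]$,
\begin{equation}\label{poly}
x\ge xq(x)^2-\gamma,\qquad q(x)^2\le\gamma-(4/\gamma)\,xq(x)^2 .
\end{equation}
To obtain it, approximate uniformly a continuous $[0,1]$-valued function that equals $1$ for $x\le-\gamma/2$ and $0$ for $x\ge-\gamma/4$.

The blocks of $q(Q)$ vanish between sites at distance greater than $\deg q$. Each block depends on boundedly many nearby sites, with derivatives bounded independently of $(\xi,\beta)$. Consider the following pairs, where $z$ is deterministic and $|z_i|\le1$:
\begin{align*}
v&=q(Q)u,& J&=\kappa\,v\cdot Qv+C_1\tr q(Q)^2+C_2R;\\
v&=\kappa^{-1/2}q(Q)Pz,& J&=\kappa\,v\cdot Qv+C_2n/\kappa .
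\end{align*}
We have $\|q(Q)\nabla u\|_F\le\|q(Q)\|_F\|\nabla u\|_{\rm op}$. Differentiating $q(Q)$ contributes a term of squared Frobenius norm $O(R)$ to $\nabla\{q(Q)u\}$. Hence $\Theta(v)\le J$ in both cases, for suitable $C_1=C_1(d)$ and $C_2=C_2(d,k,q)$. With constants depending on $q$, we also have
\[
|v|+|\nabla_vv|\lesssim\sqrt{V/\kappa},\qquad |\nabla J|\lesssim\sqrt{\kappa V}.
\]

Fix $\gamma'>0$ and let $\rho=\chi_0\{-J/(\gamma'V)\}$, so that $|\nabla\rho|\lesssim\sqrt{\kappa/V}$. Proposition~\ref{p1} gives
\[
0\le\E\,\Theta(\rho v)=\E\{\rho^2\Theta(v)+2\rho\,\nabla\rho\cdot\nabla_vv+(\partial_v\rho)^2\}\le-\gamma'F\,\E\rho^2+O(1).
\]
Thus, for each pair, $J\ge-2\gamma'V$ with probability $1-O(1/n)$.

Partition the sites into boundedly many classes, so that distinct sites in a class are at distance greater than $2\deg q+1$. Let $z$ equal $e_a$ on one class and $0$ elsewhere. Summing the inequality for the second pair over the classes and over $a$ gives
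\[
\tr\{Qq(Q)^2\}\ge-C_3(\gamma'V+n/\kappa),\qquad C_3=C_3(d,k,q).
\]
By (\ref{poly}), $\tr q(Q)^2\le\gamma dn+4C_3(\gamma'V+n/\kappa)/\gamma$. The inequality for the first pair and (\ref{poly}) give
\[
\kappa\,u\cdot Qu\ge-\gamma V-2\gamma'V-C_1\tr q(Q)^2-C_2V/\kappa .
\]
Recall that $V\lesssim n\lesssim F$, and that $C_1$ does not depend on $q$. Choose $\gamma$ small, then $\gamma'$ small and $\kappa_0$ large. The right side is then at least $-F/2$. Hence $G\ge F/2\gtrsim V$ with probability $1-O(1/n)$, and (\ref{nondeg}) holds for all sufficiently small $\eta$.

\emph{Part II: $\kappa\le\kappa_0$.} Now $V\asymp n$ everywhere, and $\E|S|+\E|m|\lesssim\sqrt n$. By (\ref{Db}) and $|\nabla_i\pi|\lesssim1/n$, changing one site changes $b$ by $O(1/n)$. It therefore changes $G$ and $V$ by $O(1)$, and $\psi=1-\chi$ by $O\{1/(\eta n)\}$.

Fix an edge $\{i,j\}$ and put $c=y_i\cdot y_j$. Hold $b$ and the other sites fixed, and integrate
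\[
S=\sum_lf_l\cdot\{P_l\beta-(d-1)y_l\}+\xi\sum_lf_l^\top P_lg_l
\]
over independent uniform $y_i$ and $y_j$. The part of the first sum that is odd in both variables is $-2(d-1)A_{ij}c$. The only term of $S$ having a second-degree spherical harmonic in both variables is $-2\xi A_{ij}^2c^2$. Hence\[
\iint Sc=-\frac{2(d-1)}{d}A_{ij}+O(|\xi|),\qquad \iint S(dc^2-1)=-\frac{4(d-1)}{d(d+2)}\,\xi A_{ij}^2 .
\]
For a large constant $K$, the function $\Psi=-c-K\,{\rm sign}(\xi)(dc^2-1)$ thus satisfies $\iint\Psi=0$ and $\iint S\Psi\ge c_1>0$.

Let $\zeta_{ij}$ be $\Psi$ divided by the conditional density of $(y_i,y_j)$ given the other sites, taken with respect to the uniform law. This variable is bounded, has conditional mean zero, and depends only on $i$, $j$ and their neighbours. So the sum $\zeta$ over all edges satisfies $\E\zeta^2\lesssim n$.

Let $\psi^\circ$ and $b^\circ$ be the values of $\psi$ and $b$ after $y_i$ and $y_j$ are set to a fixed point. Replacing $(\psi,b)$ by $(\psi^\circ,b^\circ)$ changes $\psi S$ by $O\{(|S|+|m|)/(\eta n)\}$. Conditioning on the other sites and summing over the edges gives
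\[
\E(\psi S\zeta)\ge\tfrac12c_1n\,\E\psi-O(\sqrt n/\eta).
\]
In $\E(\psi\zeta_{ij}\zeta)$, boundedly many summands of $\zeta$ depend on $(y_i,y_j)$, and they contribute $O(\E\psi)$. The sum of the others contributes nothing once $\psi$ is replaced by $\psi^\circ$. Therefore
\[
\E(\psi\zeta^2)\lesssim n\,\E\psi+\sqrt n/\eta .
\]
By (\ref{small}), $\E(\psi S^2)\lesssim\eta n\,\E\psi+\sqrt n/\eta$. Using $S\zeta\le\eta^{-1/2}S^2+\eta^{1/2}\zeta^2$, we conclude that
\[
\E\psi\le C\eta^{1/2}\,\E\psi+C\eta^{-3/2}n^{-1/2},
\]
where $C$ does not depend on $\eta$. For small $\eta$ this is (\ref{nondeg}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Changing the signs of $A$ and $\xi$ if necessary, assume $\xi\ge0$. In this proof $b=0$, so that
\[
u=\nabla T,\qquad \lambda_i=y_i\cdot g_i,\qquad S=\delta(u)=R_0(\xi-\hat\xi_0),\qquad \kappa=1+\xi .
\]
Since $\sigma=\xi u-(d-1)y$, we have the identity
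\begin{equation}\label{key}
\xi Au=A\sigma+(d-1)g .
\end{equation}
If $\xi\le1$, it implies $|g|\le|A\sigma|$, so Proposition~\ref{p3}(i) gives
\begin{equation}\label{hot}
\E|g|^4\lesssim F^2\qquad(\xi\le1).
\end{equation}

The scale (\ref{V}) can be too large near a critical point, and we use a smaller one. Put
\[
s_i=|g_i|,\qquad \omega_i=\frac{\xi^2s_i^2}{1+\xi^2s_i^2},\qquad \phi_i=\omega_is_i^2,\qquad V=F+\sum_i\phi_i .
\]
Also put $\gamma_i=d\lambda_i^2-s_i^2$ and $\Gamma=\sum_i\gamma_i$, so that $G_0=2F_1+2\Gamma$. Write $X\approx Y$ if $\|(X-Y)/V\|\lesssim\varepsilon$. We shall verify (\ref{hyp}) for $u,S,G_0,V$, and show that $G_0\gtrsim V$ with probability $1-O(\varepsilon^2)$.

The gradient of $\phi_i$ in $g_i$ has norm at most $4\omega_is_i$. Hence $|\nabla V|\le4\sqrt V$, and (\ref{var}) applies with $\rho=1/V$. Moreover, changing one site changes $V$ by at most $8$. Let $\E_i$ denote expectation given all sites but $i$. Then, for $X_i\ge0$,
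\begin{equation}\label{cond}
\E(X_i/V^2)\lesssim\E\{(\E_iX_i)/V^2\}.
\end{equation}
Integration by parts in $y_i$ gives $\xi\E_i|u_i|^{2p}=(d+2p-3)\E_i(\lambda_i|u_i|^{2p-2})$. Together with $|u_i|\le s_i$, this yields
\begin{equation}\label{mom}
\E_i|u_i|^{2p}\lesssim s_i^{2p}(1+\xi s_i)^{-p},\qquad p=1,2,3 .
\end{equation}

\emph{Part I: the size of $G_0$.} Let $\theta_i$ denote either $1$ or $\omega_i$. Consider the fields $v_i=\theta_i\lambda_iu_i$ and $v_i=\theta_i\xi|u_i|^2u_i$. With $t_i=s_i+\xi|u_i|^2$, both satisfy $|v_i|\le t_i|u_i|$. Their derivatives in $y_i$ and $g_i$ are $O(t_is_i)$ and $O(t_i)$, respectively. Thus
\[
\|\nabla v\|_F^2+\kappa|v|^2\lesssim\sum_it_i^2\Big(s_i^2+\sum_jA_{ij}^2+\kappa|u_i|^2\Big).
\]
By (\ref{mom}), applying $\E_i$ to the $i$th term leaves a sum of order at most $F+\kappa\sum_is_i^4/(1+\xi s_i)$. For $\xi\ge1$, this is at most $F+(\kappa/\xi)^2\sum_i\phi_i\le4V$. For $\xi\le1$, it is at most $F+2|g|^2$. So (\ref{var}), (\ref{hot}) and (\ref{cond}) give $\delta(v)\approx0$. Writing out the two divergences, we obtain
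\begin{equation}\label{chain}
\sum_i\theta_i\gamma_i\approx\xi\sum_i\theta_i\lambda_i|u_i|^2\approx\frac{\xi^2}{d+1}\sum_i\theta_i|u_i|^4 .
\end{equation}
By subtraction, this also holds for $\theta_i=1-\omega_i$. Since $|\omega_i\gamma_i|\le d\phi_i$ and $(1-\omega_i)\xi^2|u_i|^4\le\phi_i$, it follows that $\|\Gamma/V\|\lesssim1$.

For the lower bound, note that $\gamma_i=(d-1)s_i^2-d|u_i|^2$ and $\sqrt{\omega_i}\le\min(1,\xi s_i)$. Hence (\ref{chain}) gives
\[
(d-1)\sum_i\phi_i\approx\sum_i\omega_i(\xi\lambda_i+d)|u_i|^2\le(d+1)\sum_i\sqrt{\phi_i}\,\xi|u_i|^2\le\sum_i\phi_i+\frac{(d+1)^2}{4}\xi^2\sum_i|u_i|^4 .
\]
Use (\ref{chain}) with $\theta_i=1$, together with $F_1\ge F$. This shows that $G_0\ge cV-X$ for some $c=c(d)>0$ and some $X\approx0$. Therefore
\begin{equation}\label{low}
\Pr(G_0\le cV/2)\lesssim\varepsilon^2 .
\end{equation}

\emph{Part II: derivatives of $V$ and $S$.} We have $|\partial_uV|\lesssim\sum_i\omega_is_i|(Au)_i|$. For $\xi\ge1$, (\ref{key}) bounds this by $O(V+\sqrt V|A\sigma|/\xi)$. For $\xi\le1$, it is $O(\sqrt V|g|)$. In both cases $\|\partial_uV/V\|\lesssim1$.

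Differentiating $S=\xi R_0-2(d-1)T$ and using (\ref{key}) gives $\partial_uS=2u\cdot A\sigma-2\xi\sum_i\lambda_i|u_i|^2$. By (\ref{deltaP}), $\delta(PAu)=u\cdot A\sigma+F_1$. Hence
\begin{equation}\label{exact}
\partial_uS+G_0=2\delta(PAu)-2\delta\{(\lambda_iu_i)_i\}.
\end{equation}
Taking expectations proves $\E S^2=\E G_0$.

The last term in (\ref{exact}) is $\approx0$ by Part I. For $\xi\le1$, (\ref{var}) gives $\E\,\delta(PAu)^2\lesssim F+\E|g|^2\lesssim F$. For $\xi\ge1$, (\ref{key}) gives $\xi\delta(PAu)=\delta(PA\sigma)+(d-1)S$, and (\ref{var}) gives $\E\,\delta(PA\sigma)^2\lesssim\kappa^2F$. With $x=\|S/\sqrt V\|$, both cases yield
\[
\|(\partial_uS+G_0)/V\|\lesssim\varepsilon(1+x).
\]
But
\[
x^2=-\E\,\partial_u(S/V)=\E\frac{G_0}{V}-\E\frac{\partial_uS+G_0}{V}+\E\frac{S\,\partial_uV}{V^2}\lesssim1+\varepsilon x .
\]
So $x\lesssim1$, and the second and third conditions in (\ref{hyp}) hold.

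\emph{Part III: the derivative of $G_0$.} Since $|u_i|\le1$, we have $|\partial_uF_1|\lesssim F$. With $z_i=d\lambda_iy_i-g_i$,
\[
\partial_u\Gamma=2d\sum_i\lambda_i|u_i|^2+2z\cdot Au .
\]
For $\xi\le1$ this is $O(|g|^2)$, and (\ref{hot}) gives $\|\partial_u\Gamma/V\|\lesssim1$. Suppose $\xi\ge1$. The first sum is $\approx\Gamma/\xi$ by (\ref{chain}). For the second term, (\ref{key}) and (\ref{deltaP}) give
\[
\xi\,z\cdot Au=(d-1)\Gamma+\delta(PAz)+O(F).
\]
As $\|Dz\|_{\rm op}\lesssim1$, (\ref{var}) gives $\|\delta(PAz)/V\|^2\lesssim\E\{(F+\kappa|Az|^2)/V^2\}$. It therefore suffices to prove that $\E(|Az|^2/V^2)\lesssim\kappa$.

The spherical Laplacian of $\lambda_i(y_i\cdot e_a)$ in $y_i$ is $-2z_i\cdot e_a$. Define
\[
v^{ja}=\big(A_{ji}\nabla_i\{\lambda_i(y_i\cdot e_a)\}\big)_i,\qquad z_i'=\xi(|u_i|^2y_i+\lambda_iu_i).
\]
Then $2(Az)_j\cdot e_a=(Az')_j\cdot e_a-\delta(v^{ja})$. By (\ref{var}), $\sum_{j,a}\E\,\delta(v^{ja})^2\lesssim\kappa F$. By (\ref{mom}), $\E_i|z_i'|^2=\xi^2s_i^2\E_i|u_i|^2\lesssim\kappa\phi_i$. Using (\ref{cond}), we get $\E(|Az|^2/V^2)\lesssim\kappa/F$. Hence $\|\partial_uG_0/V\|\lesssim1$.

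All of (\ref{hyp}) now holds. Apply (\ref{normal}) with $\eta=\min(1,c/4)$. By (\ref{low}), $\E(1-\chi)\lesssim\varepsilon^2$, so the law of $S/\sqrt{G_0}$ is within $O(\varepsilon)$ of $N(0,1)$ in total variation. The statistic in the theorem is its negative, and the proof is complete.
\end{proof}

\end{document}
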